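# The Maximum Horizon of Lookahead: A Sharp Threshold in Both Curvatures

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead takes $\tau$ stochastic gradient steps of size $\gamma$ and keeps a fraction $\alpha$ of the resulting displacement. For objectives with curvature in $[-L^-,L^+]$, Hu, Wu and Huang (2023) proved convergence for horizons $\gamma\tau$ up to $1/((1-\alpha)L^-)$. We show that, for $\gamma\le1/\max(L^+,L^-)$ and $\alpha$ near $1$, the largest horizon with a convergence guarantee is

$$\frac{2/L^++2/L^--\gamma}{(1-\alpha)^2}\,\bigl(1+O(|1-\alpha|)\bigr),$$

with an absolute implied constant. The guarantee allows gradient noise and covers every synchronization rule with the same relative error, including extrapolation and biased compression. Just above the threshold, noiseless Lookahead can drive the loss to infinity in the plane. When $L^-\le L^+$, we also determine the order of the maximum horizon for every $\alpha\in(0,1)$, uniformly in $L^+/L^-$.

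## 1. Introduction

Lookahead (Zhang et al., 2019) periodically interrupts SGD and pulls the iterate back toward an earlier point. On a nonconvex objective this jump can undo the progress of the inner loop, which limits how long that loop may be. Hu et al. (2023, Theorem 5.3) bounded the positive and negative curvature separately and obtained the sufficient condition

$$\gamma\le\bigl(L^++(1-\alpha)L^-\tau\bigr)^{-1}.\tag{1}$$

It allows much longer loops than a Lipschitz-smooth analysis when $L^+\gg L^-$, the regime they observed in neural networks.

Their proof charges each jump for the whole increase in loss that it causes. Much of this increase is temporary, because the next few inner steps remove it. We instead track the loss at a point partway along the jump. Upper smoothness compares this point with the end of the previous loop, and lower smoothness compares it with the start of the next. The lasting cost of a jump $J$ is then about $\frac\mu2\|J\|^2$, where $1/\mu=1/L^++1/L^-$.

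This gives three results.

- For every $\alpha\in(0,1]$, the factor $\tau$ in (1) can be replaced by $\min\{\tau,\,2+(1-\alpha)\tau\}$ (Theorem 5.2).
- With $\Lambda=2/L^++2/L^--\gamma$, long inner loops converge whenever $\sqrt{\gamma\tau/\Lambda}<|1-\alpha|^{-1}-4$ (Theorem 5.4).
- For $\alpha$ near $1$, they can diverge whenever $\sqrt{\gamma\tau/\Lambda}\ge|1-\alpha|^{-1}+11$. A second construction gives failure at the same order for every $\alpha\in(0,1)$ (Theorem 6.2).

The two curvatures therefore enter the threshold symmetrically, and the smaller one dominates. For example, let $\alpha=0.99$ and $L^+=100L^-$, with $\gamma$ small. Condition (1) allows $L^-\gamma\tau<100$. We prove convergence up to $18{,}600$ and exhibit divergence from $24{,}900$.

## 2. Related Works

**Lookahead.** Wang et al. (2020) proved convergence on $L$-smooth nonconvex functions by viewing Lookahead as a two-agent method. Pushkin and Barba (2021) extended this to nested loops. These analyses restrict $(1-\alpha)L\gamma\tau$ to be of order one. The closest work is Hu et al. (2023), who replaced $L$ by $L^-$ and illustrated non-convergence at a large horizon. We use their setting and two of their lemmas.

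**Outer step sizes.** Khaled et al. (2025) analyze convex Local SGD with outer step $\alpha$ under $\gamma L(1+(\alpha-1)_+\tau)\le1/4$. Their proof also telescopes the inner loop against a comparison point. Our results concern one worker and nonconvex objectives.

**Weak convexity.** Measuring progress at a nearby point is the idea behind the Moreau-envelope analysis of Davis and Drusvyatskiy (2019). Lemma 4.3 is a discrete evolution variational inequality (Ambrosio et al., 2008). We pair it with its time reversal, in the spirit of the inf- and sup-convolutions of Lasry and Lions (1986).

**Interpolation and counterexamples.** Lemmas 4.1 and 6.1 restate the interpolation conditions of Taylor et al. (2017), as extended to negative lower curvature by Rotaru et al. (2022). The constant $\kappa$ below is the tight gradient descent constant of the latter paper. Goujaud et al. (2023) use interpolation to construct cycles of first-order methods. Our four-dimensional example uses the classical holonomy of the Hopf fibration.

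## 3. Preliminary

Let $F$ be a differentiable function on a Euclidean space that attains its minimum.

**Assumption 3.1** (Noise). Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$.

**Assumption 3.2** (Upper and lower smoothness). There are $L^+,L^->0$ such that, for all $x,y$,

$$-\tfrac{L^-}2\|y-x\|^2\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\tfrac{L^+}2\|y-x\|^2.\tag{2}$$

This is equivalent to Assumptions 4.2 and 4.3 of Hu et al. (2023). By their Lemma 4.4, $\nabla F$ is Lipschitz with constant $L=\max(L^+,L^-)$. Both assumptions are in force throughout, and $0<\gamma\le1/L^+$.

Round $t$ of Lookahead is

$$x_{t,0}=z_t,\qquad x_{t,l+1}=x_{t,l}-\gamma(g_{t,l}+\zeta_{t,l})\quad(0\le l<\tau),\qquad z_{t+1}=z_t+\alpha D_t.$$

Here $g_{t,l}=\nabla F(x_{t,l})$, the vector $\zeta_{t,l}$ is the noise, and $D_t=x_{t,\tau}-z_t$. The *jump* is $J_t=z_{t+1}-x_{t,\tau}$, so $\|J_t\|=\beta\|D_t\|$ with $\beta=|1-\alpha|$. The *horizon* is $s=\gamma\tau$. We write $\Delta=F(z_0)-\min F$ and

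$$S=L^++L^-,\quad p=\frac{L^+}S,\quad q=\frac{L^-}S,\quad \mu=\frac{L^+L^-}S,\quad \kappa=1-\frac{\gamma\mu}2,\quad \Lambda=\frac{2\kappa}\mu,$$

$$a=\gamma L^+,\qquad b=\gamma L^-,\qquad r=\frac1{1+b},\qquad \nu=L^+\gamma^2\sigma^2.$$

For a random sequence $X$, let $\|X\|_T^2=\sum_{t<T}\mathbb E\|X_t\|^2$.

Let $\mathcal G_T^{\rm all}$ be the average of $\mathbb E\|g_{t,l}\|^2$ over $t<T$ and $l<\tau$. Let $\mathcal G_T^{\rm mid}$ be the same average with $l$ restricted to

$$I=\{l:\ \lfloor\tau/4\rfloor\le l<\tau-\lfloor\tau/4\rfloor\}.$$

This corresponds to returning a random iterate from the middle of an inner loop. Note that $|I|\ge\tau/2$.

## 4. The Cost of a Jump

We begin with a known inequality that uses both curvature bounds.

**Lemma 4.1.** *For points $x,x'$ with values $f,f'$ and gradients $g,g'$, and $w=x'-x$,*

$$f'-f\le\langle qg+pg',w\rangle+\frac\mu2\|w\|^2-\frac{\|g'-g\|^2}{2S}.\tag{3}$$

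Fix a round, drop the index $t$, and put

$$f_l=\mathbb EF(x_l),\qquad e_l=\gamma\,\mathbb E\|g_l\|^2,\qquad h_l=f_l-e_l/2.$$

Inequality (3) measures the progress inside the loop.

**Lemma 4.2.** *For $0\le k<k'\le\tau$, we have $h_k-f_{k'}\ge\kappa\sum_{k<l<k'}e_l-\tau\nu$.*

At the two ends of the loop we use truncated geometric weights. Given $\rho\in[0,1)$ and $\varepsilon\in(0,1)$, let $n\ge1$ be the least integer with $\rho^n\le\varepsilon$. With $0^0=1$, define

$$\pi_k=\rho^k\quad(0\le k<n-1),\qquad \pi_{n-1}=\frac{\rho^{n-1}-\varepsilon}{1-\rho}.$$

Then $0<\pi_k\le\rho^k$ and $(1-\rho)\sum_k\pi_k=1-\varepsilon$. The convex combinations in the next two lemmas have deterministic coefficients.

**Lemma 4.3** (Start of the loop). *Take $\rho=r$ and suppose $n\le\tau$. Let $h^-$ be the $\pi$-weighted mean of $h_0,\dots,h_{n-1}$. There is a convex combination $x^-$ of $x_{n-1}$ and $x_n$ such that every square-integrable $y$ determined before the round satisfies*

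$$(1-\varepsilon)\Bigl(h^--\mathbb EF(y)-\frac{\gamma\sigma^2}2\Bigr)\le\frac{L^-}2\,\mathbb E\bigl[\|x_0-y\|^2-\varepsilon\|x^--y\|^2\bigr].$$

**Lemma 4.4** (End of the loop). *Take $\rho=1-a$ and suppose $n\le\tau$. Let $h^+$ be the $\pi$-weighted mean of $h_{\tau-1},\dots,h_{\tau-n}$. There is a convex combination $x^+$ of $x_{\tau-n}$ and $x_{\tau-n+1}$ such that every square-integrable $y$, which may depend on the noise of the round, satisfies*

$$(1-\varepsilon)\Bigl(\mathbb EF(y)-h^+-\frac{2\gamma\sigma^2}\varepsilon\Bigr)\le\frac{L^+}2\,\mathbb E\Bigl[\|x_\tau-y\|^2-\frac\varepsilon2\|x^+-y\|^2\Bigr].$$

We will apply these lemmas on the two sides of a jump, with $y=x_{t,\tau}+qJ_t$. Their positive terms add up to $\frac12(L^+q^2+L^-p^2)\|J_t\|^2=\frac\mu2\|J_t\|^2$. Their negative terms control how far the iterates travel near the ends of the loop.

## 5. Lookahead

### 5.1. A Longer Horizon for Every $\alpha$

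We combine two estimates. The first comes from Lemmas 5.1 and 5.2 of Hu et al. (2023). The second discounts the first inner steps and gains a factor $\beta$.

**Lemma 5.1.** *For $\alpha\in(0,1]$, with sums over $t<T$ and $l<\tau$,*

$$\Bigl(1-\frac a2\Bigr)\sum_{t,l}e_{t,l}\le\frac\Delta\alpha+\frac{\beta L^-}2\|D\|_T^2+\frac{T\tau\nu}2,\tag{4}$$

$$\kappa\sum_{t,l}(1-r^l)\,e_{t,l}\le\Delta+\frac{\beta^2L^-}2\|D\|_T^2+T\Bigl(\tau\nu+\frac{\gamma\sigma^2}2\Bigr).\tag{5}$$

**Theorem 5.2.** *Let $\alpha\in(0,1]$ and suppose*

$$\gamma\le\bigl(L^++(1-\alpha)L^-\min\{\tau,\ 2+(1-\alpha)\tau\}\bigr)^{-1}.$$

*Then, for an absolute constant $C$,*

$$\mathcal G_T^{\rm mid}\le CB,\qquad B=\frac\Delta{\alpha T\gamma\tau}+\bigl(L^++(1-\alpha)L^-\bigr)\gamma\sigma^2.$$

*Moreover, $\mathcal G_T^{\rm all}\le CB$ if (1) holds, and $\mathcal G_T^{\rm all}\le CB/(1-\alpha)$ otherwise.*

Up to $C$, this contains Theorem 5.3 of Hu et al. (2023). The longer horizon also reduces the number of synchronizations.

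**Corollary 5.3.** *Let $\alpha\in(0,1)$, $L^-\le L^+$, $\gamma\le1/(4L^+)$ and $\tau=\lfloor1/(4\beta^2\gamma L^-)\rfloor$. Then*

$$\mathcal G_T^{\rm mid}=O\Bigl(\frac{(1-\alpha)^2L^-\Delta}{\alpha T}+\gamma L^+\sigma^2\Bigr).$$

Under (1), the first term of $B$ is always at least $(1-\alpha)L^-\Delta/(\alpha T)$.

### 5.2. The Sharp Constant

The next theorem uses only the size of the jumps. We therefore allow any rule $z_{t+1}=x_{t,\tau}+J_t$ in which $J_t$ is square-integrable and determined before round $t+1$.

**Theorem 5.4.** *Let $\gamma\le1/L$, $s\ge16/\mu$ and $\delta\in(0,1)$. Suppose that $\beta\ge0$ satisfies $\|J\|_T\le\beta\|D\|_T$ and*

$$\beta\bigl(\sqrt{s/\Lambda}+4\bigr)\le1-\delta,\qquad\Lambda=\frac2{L^+}+\frac2{L^-}-\gamma.$$

*Then*

$$\mathcal G_T^{\rm mid}\le\frac3\delta\Bigl(\frac\Delta{Ts}+\Bigl(2L^++\frac1{\delta s}\Bigr)\gamma\sigma^2\Bigr).\tag{6}$$

*For Lookahead with $\alpha=1-\beta$, the full average $\mathcal G_T^{\rm all}$ is at most $O(1+\beta L^-s)$ times the right side of (6).*

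Lookahead meets the hypothesis on $J$ with $\beta=|1-\alpha|$, including when $\alpha>1$. The hypothesis also holds for a compressed update $z_{t+1}=z_t+\mathcal C(D_t)$ with $\|\mathcal C(D)-D\|\le\beta\|D\|$, without error feedback.

## 6. Failure Beyond the Threshold

To build counterexamples, we prescribe a trajectory and fit a function to it. We need the converse of Lemma 4.1 for infinite families.

**Lemma 6.1.** *Suppose that triples $(x_i,g_i,f_i)$ satisfy (3) for all ordered pairs, and that $\min_i\{f_i-\|g_i\|^2/(2L^+)\}$ is attained. Then some differentiable $F$ satisfies (2), attains its minimum, and has $F(x_i)=f_i$ and $\nabla F(x_i)=g_i$ for all $i$.*

**Theorem 6.2.** *Let $\sigma=0$. In each case below, there are a function $F$ as in Section 3 and a point $z_0$ for which Lookahead satisfies $\inf_{t\ge0,\,l<\tau}\|g_{t,l}\|>0$.*

*(a) $0<\beta\le1/100$ and $s\ge\Lambda(1/\beta+11)^2$. Here $F$ is defined on $\mathbb R^2$, and $F(z_t)\to\infty$.*

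*(b) $\alpha\in(0,1)$ and $s\ge C_0/(\beta^2\mu)$, for an absolute constant $C_0$. Here $F$ is defined on $\mathbb R^4$, and the iterates are bounded.*

Fix $\alpha,\gamma,L^+,L^-$. Call $\tau$ *safe* if noiseless Lookahead has $\inf_{t\ge0,\,l<\tau}\|g_{t,l}\|=0$ for every dimension, every admissible $F$ and every $z_0$. Let $s^*$ be the supremum of $\gamma\tau$ over safe $\tau$.

**Corollary 6.3.** *(a) If $\gamma\le1/L$ and $0<|1-\alpha|\le1/100$, then*

$$\Bigl(\frac1{|1-\alpha|}-5\Bigr)^2\le\frac{s^*}{2/L^++2/L^--\gamma}\le\Bigl(\frac1{|1-\alpha|}+11\Bigr)^2.$$

*(b) If $L^-\le L^+$ and $\gamma\le1/(4L^+)$, then $s^*=\Theta\bigl(1/((1-\alpha)^2L^-)\bigr)$ for all $\alpha\in(0,1)$, with absolute constants.*

## 7. Conclusion

Near $\alpha=1$, the maximum horizon of Lookahead is $(2/L^++2/L^--\gamma)/(1-\alpha)^2$ to leading order, uniformly in the ratio of the curvatures. For $\alpha$ far from $1$, we determine it only up to a constant factor, in the regime of Corollary 6.3(b). We do not address the multi-worker results of Hu et al. (2023), where the averaging jump need not be small relative to the local displacement.

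## A. Basic lemmas

Write $\bar x_l=x_l-\gamma g_l$, so that $x_{l+1}=\bar x_l-\gamma\zeta_l$. All iterates are square-integrable because $\nabla F$ is Lipschitz.

*Proof of Lemma 4.1.* Apply (2) at $y=x+qw+u$, using the lower bound from $x'$ and the upper bound from $x$. Since $L^+q=L^-p=\mu$, the terms in $\langle w,u\rangle$ cancel, leaving

$$f'-f\le\langle qg+pg',w\rangle+\tfrac\mu2\|w\|^2+\langle g-g',u\rangle+\tfrac S2\|u\|^2.$$

Take $u=(g'-g)/S$. □

*Proof of Lemma 4.2.* Apply (3) to $x_l,x_{l+1}$, with $w=-\gamma(g_l+\zeta_l)$. Unbiasedness and upper smoothness give

$$\mathbb E\langle g_{l+1},-\gamma\zeta_l\rangle=\mathbb E\langle g_{l+1}-\nabla F(\bar x_l),\,x_{l+1}-\bar x_l\rangle\le\nu.$$

We also have $\mathbb E\|w\|^2\le\gamma e_l+\gamma^2\sigma^2$ and

$$2\gamma\,\mathbb E\langle g_l,g_{l+1}\rangle=e_l+e_{l+1}-\gamma\,\mathbb E\|g_{l+1}-g_l\|^2.$$

Hence

$$f_{l+1}-f_l\le-qe_l-\frac p2(e_l+e_{l+1})+\frac{\gamma\mu}2e_l-\frac{1-a}{2S}\mathbb E\|g_{l+1}-g_l\|^2+\Bigl(p+\frac q2\Bigr)\nu.$$

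Thus $\phi_l=f_l+\frac p2e_l$ satisfies $\phi_{l+1}\le\phi_l-\kappa e_l+\nu$. Since $\kappa=1-qa/2\ge(1+p)/2$, we have $h_k\ge\phi_k-\kappa e_k\ge\phi_{k+1}-\nu$. Telescope from $k+1$ to $k'$ and use $\phi_{k'}\ge f_{k'}$. □

The next two proofs share a telescoping estimate. For any points $u_0,\dots,u_n,y$,

$$\begin{aligned}\sum_{k<n}\pi_k\bigl(\|u_k-y\|^2-\rho\|u_{k+1}-y\|^2\bigr)
&=\|u_0-y\|^2-(\rho^{n-1}-\pi_{n-1})\|u_{n-1}-y\|^2-\rho\pi_{n-1}\|u_n-y\|^2\\
&\le\|u_0-y\|^2-\varepsilon\|\tilde u-y\|^2.\end{aligned}\tag{7}$$

The two subtracted coefficients are nonnegative and sum to $\varepsilon$. The point $\tilde u$ is the corresponding convex combination of $u_{n-1}$ and $u_n$.

With $H_l=F(x_l)-\frac\gamma2\|g_l\|^2$, expanding $\|\bar x_l-y\|^2$ turns (2) into

$$\|\bar x_l-y\|^2-(1+b)\|x_l-y\|^2\le2\gamma\bigl(F(y)-H_l\bigr)\le\|\bar x_l-y\|^2-(1-a)\|x_l-y\|^2.\tag{8}$$

*Proof of Lemma 4.3.* As $y$ is determined before the round, $\mathbb E\|\bar x_l-y\|^2\ge\mathbb E\|x_{l+1}-y\|^2-\gamma^2\sigma^2$. Multiply the left inequality in (8) by $rL^-/2$ and use $br=1-r$:

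$$(1-r)\Bigl(h_l-\mathbb EF(y)-\frac{\gamma\sigma^2}2\Bigr)\le\frac{L^-}2\mathbb E\bigl[\|x_l-y\|^2-r\|x_{l+1}-y\|^2\bigr].$$

Sum with weights $\pi_l$ and apply (7) with $u_k=x_k$. □

*Proof of Lemma 4.4.* Pathwise, $\|\bar x_l-y\|^2\le\|x_{l+1}-y\|^2+2\gamma\langle\zeta_l,\bar x_l-y\rangle$. Insert this into the right inequality in (8) for $l=\tau-1-k$. Multiply by $\pi_kL^+/2$, sum, and apply (7) with $u_k=x_{\tau-k}$. Since $\mathbb E\langle\zeta_l,\bar x_l\rangle=0$,

$$(1-\varepsilon)\bigl(\mathbb EF(y)-h^+\bigr)\le\frac{L^+}2\mathbb E\bigl[\|x_\tau-y\|^2-\varepsilon\|x^+-y\|^2\bigr]-\mathbb E\langle N,y\rangle,$$

where $N=a\sum_k\pi_k\zeta_{\tau-1-k}$. The noise terms are orthogonal, so $\mathbb E\|N\|^2\le a(1-\varepsilon)\sigma^2$. Young's inequality gives

$$\mathbb E\langle N,x^+-y\rangle\le\frac{\varepsilon L^+}4\mathbb E\|x^+-y\|^2+\frac{(1-\varepsilon)\gamma\sigma^2}\varepsilon.$$

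Among the terms of $N$, only $\zeta_{\tau-n}$ is correlated with $x^+$. Therefore

$$-\mathbb E\langle N,x^+\rangle\le a\pi_{n-1}\gamma\sigma^2\le(1-\varepsilon)\gamma\sigma^2.$$

Adding the last two displays bounds $-\mathbb E\langle N,y\rangle$ and proves the lemma. □

## B. Lookahead

We use the following bound repeatedly. Take any set of inner indices, with deterministic $w_l>0$ and $\vartheta_l\in[0,1]$. Cauchy–Schwarz for the gradients and orthogonality for the noise give

$$\Bigl\|\gamma\sum_l\vartheta_l(g_{\cdot,l}+\zeta_{\cdot,l})\Bigr\|_T\le\Bigl(\sum_l\frac\gamma{w_l}\Bigr)^{1/2}\Bigl(\sum_{t,l}w_le_{t,l}\Bigr)^{1/2}+\sigma\sqrt{Ts\gamma}.\tag{9}$$

### B.1. A longer horizon for every $\alpha$

*Proof of Lemma 5.1.* Convexity of $F+\frac{L^-}2\|\cdot\|^2$ gives

$$F(z_{t+1})\le\beta F(z_t)+\alpha F(x_{t,\tau})+\tfrac{L^-}2\alpha\beta\|D_t\|^2.$$

The upper bound in (2) gives $f_{l+1}\le f_l-(1-a/2)e_l+\nu/2$. Combining these and summing proves (4).

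For (5), put $y_0=z_0$ and $y_{t+1}=x_{t,\tau}$. Then $z_t-y_t=-\beta D_{t-1}$, with $D_{-1}=0$. Apply Lemma 4.3 with $y=y_t$ and $\varepsilon=r^\tau$, so that $n=\tau$ and $\pi_k=r^k$. Lemma 4.2 with $k'=\tau$ gives

$$(1-\varepsilon)h^-=\sum_{k<\tau}(1-r)r^kh_k\ge(1-\varepsilon)\mathbb EF(y_{t+1})+\kappa\sum_{l<\tau}(1-r^l)e_l-\tau\nu.$$

Consequently,

$$\kappa\sum_{l<\tau}(1-r^l)e_{t,l}\le(1-\varepsilon)\mathbb E[F(y_t)-F(y_{t+1})]+\frac{\beta^2L^-}2\mathbb E\|D_{t-1}\|^2+\tau\nu+\frac{\gamma\sigma^2}2.$$

Sum over $t$. □

*Proof of Theorem 5.2.* Suppose positive weights $w_l$ and constants $R,A\ge0$ satisfy

$$W:=\sum_{t,l}w_le_{t,l}\le R+A\|D\|_T^2,\qquad AZ\le0.9,\qquad Z:=\sum_{l<\tau}\frac\gamma{w_l}.$$

Then (9) and $(u+v)^2\le\frac{19}{18}u^2+19v^2$ imply

$$W\le20R+380\,ATs\gamma\sigma^2.\tag{10}$$

*Case 1: $\beta b\tau\le0.9(2-a)$.* This case includes (1). Use (4), with $w_l=1-a/2\ge1/2$ and $A=\beta L^-/2$. Then $AZ=\beta b\tau/(2-a)\le0.9$, so (10) gives $\mathcal G_T^{\rm mid}\le2\mathcal G_T^{\rm all}=O(B)$.

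*Case 2: $\beta b\tau>0.9(2-a)$.* Now (1) fails, so the hypothesis reads

$$2\beta b+\beta^2b\tau\le1-a.$$

Since $1-a\le(2-a)/2$, it follows that $0<\beta<5/9$, $\tau\ge4$ and $b\tau>1.6$.

Put $\eta=\beta/2$ and add $\eta$ times (4) to (5). Using $\kappa\ge1-a/2$ and $\beta L^-s>0.9$, we may take

$$w_l=\Bigl(1-\frac a2\Bigr)(1+\eta-r^l),\qquad A=\frac34\beta^2L^-,\qquad R=2TsB.$$

Since $br^l=r^{l-1}-r^l$, comparing the terms $l\ge1$ with an integral gives

$$\sum_{l<\tau}\frac{(1+\eta)b}{1+\eta-r^l}=b\tau+\sum_{l<\tau}\frac{br^l}{1+\eta-r^l}\le b\tau+\frac b\eta+\int_0^1\frac{du}{1+\eta-u}.$$

The integral equals $\ln(1+2/\beta)$. The function $\beta\ln(1+2/\beta)$ is increasing and is below $0.9$ at $5/9$. Hence

$$(2-a)AZ\le\frac{3\bigl(\beta^2b\tau+2\beta b+0.9\beta\bigr)}{2+\beta}\le\frac{3(1-a+0.9\beta)}{2+\beta}\le1.8-a.$$

Thus $AZ\le0.9$, and (10) gives $W=O(TsB)$.

Every $w_l$ is at least $\beta/4$, which bounds $\mathcal G_T^{\rm all}$. For $l\in I$ we have $l\ge\tau/7$, so $bl\ge1/5$ and $1-r^l\ge bl/(1+bl)\ge1/6$. Thus $w_l\ge1/12$ on $I$, which bounds $\mathcal G_T^{\rm mid}$. □

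*Proof of Corollary 5.3.* We have $a+2\beta b\le3/4$ and $\beta^2b\tau\le1/4$, so Theorem 5.2 applies. Since $1/(4\beta^2b)\ge1$, rounding loses at most a factor of two, and $s\ge1/(8\beta^2L^-)$. □

### B.2. The sharp constant

*Proof of Theorem 5.4.* Put $\varepsilon=(\mu s)^{-1/2}\le1/4$, so that $1/(\varepsilon\mu)=\varepsilon s$. The condition $\gamma\le1/L$ gives $a,b\le1$, $\gamma\mu\le1/2$ and $\kappa\ge3/4$.

*Step 1: the two ends are short.* Let $n_-$ and $n_+$ be the integers in Lemmas 4.3 and 4.4. In each lemma $\rho\le1/(1+\gamma L^\pm)$ and $\rho^{n_\pm-1}>\varepsilon$. Bernoulli's inequality gives

$$\gamma L^\pm n_\pm\le1+\gamma L^\pm(n_\pm-1)<1/\varepsilon.$$

Hence $n_\pm\le\varepsilon\tau\le\tau/4$. Put $i=n_--1$ and $j=\tau-n_+$. Every $l\in I$ satisfies $i<l<j$. Also $i\ge1$, because $r\ge1/2>\varepsilon$.

*Step 2: progress between the ends.* For $k\le i$ and $k'\ge j$, Lemma 4.2 gives

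$$h_k-h_{k'}\ge\kappa\sum_{k<l<k'}e_l+\tfrac12e_{k'}-\tau\nu.$$

Average over $k$ and $k'$ with the weights defining $h^-$ and $h^+$. The coefficient of $e_j$ is always at least $1/2$. The indices $k<i$ carry at least half of the weight in $h^-$, since $\pi_i\le\pi_0$. So in round $t$,

$$h_t^--h_t^+\ge W_t-\tau\nu,\qquad W_t:=\kappa\sum_{i<l<j}e_{t,l}+\tfrac14(e_{t,i}+e_{t,j}).\tag{11}$$

*Step 3: summing over rounds.* Set $y_0=z_0$ and $y_{t+1}=x_{t,\tau}+qJ_t$. Then $z_t-y_t=pJ_{t-1}$, with $J_{-1}=0$. Define

$$U_t=x_t^--y_t,\qquad V_t=y_{t+1}-x_t^+,\qquad Q=\sum_{t<T}W_t+\frac\varepsilon4\bigl(L^-\|U\|_T^2+L^+\|V\|_T^2\bigr).$$

In round $t$, apply Lemma 4.3 to $y_t$ and Lemma 4.4 to $y_{t+1}$. Divide both by $1-\varepsilon$, add them, use (11), and sum over $t$. The values $\mathbb EF(y_t)$ telescope. The two lemmas contribute noise at most $3\gamma\sigma^2/\varepsilon=3\varepsilon\mu s\gamma\sigma^2\le\tau\nu$ per round. Since $L^-p^2+L^+q^2=\mu$,

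$$Q\le\Delta+2T\tau\nu+\frac\mu{2(1-\varepsilon)}\|J\|_T^2.\tag{12}$$

*Step 4: bounding the displacement.* We have

$$D_t=-pJ_{t-1}+U_t+(x_t^+-x_t^-)+V_t-qJ_t.$$

The middle term is a sum of the steps $i,\dots,j$ with deterministic coefficients in $[0,1]$. By (9),

$$\|x^+-x^-\|_T\le\Bigl((s/\kappa+8\gamma)\sum_tW_t\Bigr)^{1/2}+\sigma\sqrt{Ts\gamma}.$$

Since $8\gamma\le4/\mu\le\varepsilon s$,

$$\frac s\kappa+8\gamma+\frac4{\varepsilon L^-}+\frac4{\varepsilon L^+}\le Z:=\frac{(1+5\varepsilon)s}\kappa.$$

The triangle inequality, Cauchy–Schwarz and $\|J\|_T\le\beta\|D\|_T$ now give

$$(1-\beta)\|D\|_T\le\sqrt{ZQ}+\sigma\sqrt{Ts\gamma}.\tag{13}$$

*Step 5: absorbing the jumps.* Let $A=\mu\beta^2/\bigl(2(1-\varepsilon)(1-\beta)^2\bigr)$. We have $(1+5\varepsilon)/(1-\varepsilon)\le(1+3\varepsilon)^2$ and $\varepsilon\sqrt{s/\Lambda}=(2\kappa)^{-1/2}\le1$. Therefore

$$\sqrt{AZ}\le\frac{\beta(\sqrt{s/\Lambda}+3)}{1-\beta}\le\frac{1-\delta-\beta}{1-\beta}\le1-\delta.$$

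In particular, $A\le1/Z\le1/s$. Insert (13) into (12) and use $(u+v)^2\le u^2/(1-\delta)+v^2/\delta$:

$$Q\le\Delta+2T\tau\nu+(1-\delta)Q+T\gamma\sigma^2/\delta.$$

Since $\mathcal G_T^{\rm mid}\le2Q/(\kappa Ts)\le3Q/(Ts)$, this proves (6).

Finally, $\beta\le1/4$ and $Z\le3s$, so (13) gives $\|D\|_T^2=O(sQ+Ts\gamma\sigma^2)$. For Lookahead with $\alpha=1-\beta$, substituting this into (4) proves the claim about $\mathcal G_T^{\rm all}$. □

## C. Failure beyond the threshold

*Proof of Lemma 6.1.* Put $y_i=x_i-g_i/L^+$, $c_i=f_i-\|g_i\|^2/(2L^+)$, and

$$Q_i(y)=c_i+\langle g_i,y-y_i\rangle-\tfrac\mu2\|y-y_i\|^2.$$

Expanding shows that (3) for $(x,x')=(x_i,x_j)$ is exactly $Q_j(y_i)\le c_i$. So $G=\max\{\min_ic_i,\ \sup_iQ_i\}$ satisfies $G(y_i)=c_i$, and $G+\frac\mu2\|\cdot\|^2$ is proper, closed and convex. Define

$$F(x)=\min_y\Bigl\{G(y)+\frac{L^+}2\|x-y\|^2\Bigr\}=\frac{L^+}2\|x\|^2-\Phi^*(L^+x),\qquad\Phi=G+\frac{L^+}2\|\cdot\|^2.$$

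The function $\Phi$ is strongly convex with modulus $L^+-\mu=(L^+)^2/S$. Hence $x\mapsto\Phi^*(L^+x)$ is convex with an $S$-Lipschitz gradient, which gives (2).

The convex quadratic $Q_i+\frac{L^+}2\|x_i-\cdot\|^2$ is minimized at $y_i$. Since $Q_i\le G$ with equality at $y_i$, the minimum defining $F(x_i)$ is also attained there. Thus $F(x_i)=f_i$ and $\nabla F(x_i)=L^+(x_i-y_i)=g_i$. Finally, $F\ge\min_ic_i$, with equality at any $y_i$ whose $c_i$ is minimal. □

*Proof of Theorem 6.2(a).* Let $M=1/\beta$. We define a unit-speed curve $\Gamma:[0,P]\to\mathbb R^2$ from $(0,0)$ to $(M,0)$.

- If $\alpha>1$, it is the straight segment, and $P=M$.
- If $\alpha<1$, it follows the quarter circle centered at $(1,0)$ up to $(1,1)$, runs straight to $(M-1,1)$, and descends along the quarter circle centered at $(M-1,0)$. Then $P=M+\pi-2$.

In both cases $\Gamma'$ is $1$-Lipschitz. Let $\mathcal R(u_1,u_2)=(u_1+\alpha M,-u_2)$.

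*Separation.* We claim that $\Gamma$ and $\mathcal R^k\Gamma$ are at distance at least $k$ for all $k\ge1$. The horizontal gap $k\alpha M-M$ proves this unless $\alpha<1$ and $k=1$.

In that case the curves lie in opposite half-planes, so any pair involving a straight piece is at distance at least $1$. The only two arcs within horizontal distance $1$ consist of the points

$$(M-1+\cos\theta,\ \sin\theta)\quad\text{and}\quad(M-\cos\theta',\ -\sin\theta'),\qquad\theta,\theta'\in[0,\pi/2].$$

Their squared distance is $1+2(1-\cos\theta)(1-\cos\theta')+2\sin\theta\sin\theta'\ge1$.

*The data.* Put $v=P/s$ and $\lambda=P/\tau=\gamma v$. Since $\Lambda\ge1/\mu$ and $\gamma\mu\le1$, we have $v\le2\beta\mu$ and $\lambda\le2\beta$. Let $x_{t,l}=\mathcal R^t\Gamma(l\lambda)$ for $t\ge0$ and $0\le l\le\tau$. For $l<\tau$, prescribe

$$g_{t,l}=\frac{x_{t,l}-x_{t,l+1}}\gamma,\qquad f_{t,l}=tm-lc,$$

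where

$$c=v\lambda-(1-11\beta)\frac{\mu\lambda^2}2,\qquad m=(1-5\beta)\frac\mu2-\tau c.$$

We have $0<c\le(1+11\beta)\kappa v\lambda$, $P^2\le(1+3\beta)/\beta^2$ and $s\ge(1+22\beta)\Lambda/\beta^2$. Hence

$$\tau c\le\frac\mu2\cdot\frac{(1+3\beta)(1+11\beta)}{1+22\beta}<(1-5\beta)\frac\mu2,$$

so $m>0$. We verify (3), using $\|g_{t,l}\|\le v$ and $S\ge4\mu$.

*Pairs from different rounds.* If the rounds differ by $k\ge1$, then $\|w\|\ge k$. The left side of (3) is at most $km+\tau c\le k(1-5\beta)\mu/2$. The right side is at least

$$\Bigl(\frac\mu2-v-\frac{2v^2}S\Bigr)\|w\|^2\ge k(1-5\beta)\frac\mu2.$$

*Pairs from one round.* Let the indices be $l$ and $l+n$ with $n\ne0$, and put $d=|n|\lambda$. By symmetry we may take $t=0$. The tangents satisfy

$$0\le1-\langle\Gamma'(u),\Gamma'(u')\rangle\le\min\bigl\{|u-u'|,\ \tfrac12|u-u'|^2\bigr\}.\tag{14}$$

Each prescribed gradient is $-v$ times the mean of $\Gamma'$ over one step. All parameters involved lie within $d+\lambda\le2d$ of each other. Thus both $\langle g,w\rangle$ and $\langle g',w\rangle$ are at least $-vn\lambda-2vd^2$, and $\|g'-g\|\le vd$.

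The right side of (3) is therefore at least $-vn\lambda+\frac\mu2(\|w\|^2-10\beta d^2)$. The left side equals $-nc$. It suffices to show that

$$\frac{1-11\beta}{|n|}+10\beta\le\frac{\|w\|^2}{d^2}.\tag{15}$$

Integrating (14) gives $\|w\|^2/d^2\ge1-d^2/12$. The horizontal component gives $\|w\|\ge d-(\pi-2)$. There are three cases.

- If $|n|=1$, the left side of (15) is $1-\beta\le1-\lambda^2/12$.
- If $|n|\ge2$ and $d\le2$, the left side is at most $0.6$ and the right side is at least $2/3$.
- If $d>2$, then $1/|n|\le\beta$. The left side is at most $0.11$ and the right side is at least $0.16$.

So (3) holds for all pairs. Since $m>0$ and each round has finitely many points, Lemma 6.1 applies. Because $\mathcal R(0)=\alpha\Gamma(P)$, Lookahead started at $0$ generates exactly the points $x_{t,l}$. Finally, $\|g_{t,l}\|^2\ge v^2(1-\lambda^2/12)$ and $F(z_t)=tm\to\infty$. □

*Proof of Theorem 6.2(b).* Identify $\mathbb R^4$ with $\mathbb C^2$. All implied constants below are absolute.

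*The data.* Let $\psi=\tau\arg(5+e^{2\pi\mathrm i/\tau})$, which tends to $\pi/3$ as $\tau\to\infty$. Since $\tau\ge s\mu\ge C_0$, a large $C_0$ ensures $0<\psi<\pi/2$ and $\cos\psi\in[1/3,2/3]$.

The equation $|\beta+\alpha\varrho e^{-\mathrm i\psi}|=1$ is equivalent to $\alpha(\varrho^2-1)=2\beta(1-\varrho\cos\psi)$. By the intermediate value theorem it has a root $\varrho\in(1,3)$, and this root satisfies

$$\varrho-1=\frac{2\beta(1-\cos\psi)}{\alpha(\varrho+1)+2\beta\cos\psi}\ge\frac\beta6.$$

For $u\in[0,1]$, define

$$X(u)=\bigl(1+(\varrho-1)u\bigr)\,e^{-\mathrm i\psi u}\Bigl(\sqrt{5/6},\ \sqrt{1/6}\,e^{2\pi\mathrm iu}\Bigr).$$

Set $x_l=X(l/\tau)$, $g_l=(x_l-x_{l+1})/\gamma$ and $f_l=-\gamma\sum_{k<l}\|g_k\|^2$. Our data are the triples $(\chi x_l,\chi g_l,f_l)$ with $|\chi|=1$ and $0\le l<\tau$.

The choice of $\psi$ makes the Hermitian product of $x_{l+1}$ and $x_l$ real. Hence $\langle g_l,\mathrm ix_l\rangle=0$ for the real inner product. Since $X'$ and $X''$ are bounded,

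$$\|g_l\|=O(1/s),\qquad\|g_k-g_l\|=O\bigl(|k-l|/(\tau s)\bigr).$$

*Verification of (3).* By symmetry it is enough to treat the pair $(x_l,\chi x_k)$. Let $w=\chi x_k-x_l$ and $d=|k-l|/\tau+|\chi-1|$. Comparing the norms of the two points gives $\|w\|\ge\beta|k-l|/(6\tau)$. Since $\|x_k\|\ge1$, we also have $|\chi-1|\le\|w\|+\|x_k-x_l\|$. Thus $d=O(\|w\|/\beta)$.

Next, $\|\chi g_k-g_l\|=O(d/s)$. Summing over the steps between $l$ and $k$ gives

$$|f_k-f_l-\langle g_l,x_k-x_l\rangle|\le\gamma\sum_j\|g_j-g_l\|\,\|g_j\|=O(d^2/s).$$

By the orthogonality above and $1-\operatorname{Re}\chi=|\chi-1|^2/2$,

$$\langle g_l,(\chi-1)x_k\rangle=(\operatorname{Re}\chi-1)\langle g_l,x_l\rangle+\langle g_l,(\chi-1)(x_k-x_l)\rangle=O(d^2/s).$$

So, for some $K=O(1/(\beta^2s))$,

$$|f_k-f_l-\langle g_l,w\rangle|\le K\|w\|^2,\qquad\|\chi g_k-g_l\|\le K\|w\|.$$

For large $C_0$ we have $K\le\mu/8$. Then $2K+K^2/(2S)\le\mu/2$, which gives (3). The quantities $f_l-\|g_l\|^2/(2L^+)$ take finitely many values, so Lemma 6.1 applies.

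Since $x_\tau=\varrho e^{-\mathrm i\psi}x_0$, Lookahead started at $x_0$ generates $x_{t,l}=\chi_0^tx_l$, where $\chi_0=\beta+\alpha\varrho e^{-\mathrm i\psi}$ has modulus one. The gradient norms repeat in every round. They are positive because $\|x_{l+1}\|>\|x_l\|$. □

*Proof of Corollary 6.3.* The upper bounds follow from Theorem 6.2, using $\mu\ge L^-/2$ in part (b).

For the lower bound in (a), consider the interval $[\Lambda(1/\beta-5)^2,\ \Lambda(1/\beta-4)^2)$. It lies above $16/\mu$ and has length greater than $\Lambda\ge\gamma$. It therefore contains some $\gamma\tau$, and this $\tau$ is safe by Theorem 5.4 with $\sigma=0$.

For the lower bound in (b), the value of $\tau$ in Corollary 5.3 is safe and has $\gamma\tau\ge1/(8\beta^2L^-)$. □
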